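# A PRODUCT LOWER BOUND FOR COMPOSITE M-ESTIMATION IN PROPORTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much can be gained by combining a fixed number $m$ of convex M-estimators with scalar weights of arbitrary sign. The setting is a linear model with Gaussian covariates and $p/n\to\kappa\in(0,1)$, and each loss has a unique minimizer and at most quadratic growth. First, for normal errors, suppose that the limiting risks of the initial estimators exceed that of least squares by the fractions $\varepsilon_1,\ldots,\varepsilon_m$. Then every composite exceeds it by at least the fraction $\mathrm{Cat}_m\,\kappa^{m-1}\prod_k\varepsilon_k(1+\kappa\varepsilon_k)^{-2}$, where $\mathrm{Cat}_m$ is the $m$th Catalan number. Second, an explicit extrapolation estimator shows that this constant is sharp as the $\varepsilon_k$ tend to zero, for every $m$ and $\kappa$. For even losses, the sharp constant is a Fuss–Catalan number. Third, a product bound with a smaller constant holds for every error density that satisfies a Poincaré inequality. In particular, under log-concave errors, finitely many inefficient estimators of this kind never combine into an efficient one, although two can do so when $p$ is fixed.

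**Key words and phrases:** Catalan number, composite estimation, extrapolation, high-dimensional regression, M-estimation, Oppenheim's inequality.

## 1. Introduction

### 1.1. Motivation and existing results

Lin, Li, Wang and Zhu (2019) improve a family of initial estimators by regressing them on a function of a model-independent parameter. When the regressor is scalar, their asymptotically weighted least squares (AWLS) estimator, given in their equation (2.3), is a *direct composition*

$$\tilde\beta=\sum_{k=1}^m w_k\hat\beta_k,\qquad \sum_{k=1}^m w_k=1, \tag{1.1}$$

in which some weights may be negative. They show that optimal weights do at least as well as each initial estimator, and they choose $m$ empirically. We ask the converse question. Given $m$ and the risks of the initial estimators, how small can the risk of (1.1) be?

For a fixed number $p$ of covariates, first-order theory allows two estimators to reach the information bound. Take normal errors and the M-estimators with scores $\psi_\pm(x)=x\pm\frac12\sin x$. Both are inefficient, but the weights $w_\pm=E\psi_\pm'(e)/2$ reproduce the influence function of least squares. The same linearity underlies the first-order agreement between averaging regression quantiles and averaging their objective functions (Koenker (1984); see also Zou and Yuan (2008)).

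This linearity fails when $p/n$ has a positive limit. In that regime, the risk of one M-estimator was found by El Karoui et al. (2013) and Donoho and Montanari (2016). Bean et al. (2013) identified the best convex loss for log-concave errors. The works closest to ours concern several estimators computed from the same data. Zhou, Claeskens and Bradic (2020) derived the risk and the optimal weights for averages of $\ell_1$-penalized estimators. Koriyama et al. (2024) characterized the inner products of regularized M-estimators with different differentiable losses.

These results evaluate a composite once its losses have been specified. We know of no earlier bound, above the information bound, that uses only the number and the risks of the initial estimators.

### 1.2. The contributions of this paper

We give such a bound for unpenalized convex M-estimators with Gaussian covariates, under conditions (C1)–(C3) below.

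1. (*Generality*) The excess risk of a composite is at least a constant times the product of the normalized excess risks of its components. The check, Huber and expectile losses are covered, as are all log-concave error densities.

2. (*Sharp constants*) For normal errors, the constant is the Catalan number $1,2,5,14,\ldots$. If the losses are also even, it is the Fuss–Catalan number $1,3,12,55,\ldots$. Neither can be increased.

3. (*Attainment*) For a suitable family of losses, an estimator of AWLS type attains these constants as the excess risks tend to zero. Thus, no other choice of losses or weights with the same individual risks improves on it to leading order.

Section 2 states the lower bound, and Section 3 gives the examples. All proofs are in the Appendix.

## 2. A Generic Lower Bound for Direct Composition

### 2.1. Model and estimators

Let $Y_i=X_i^T\beta+e_i$, $i=1,\ldots,n$, with $\beta\in\mathbb R^p$. For $k=1,\ldots,m$, let $(\hat\alpha_k,\hat\beta_k)$ be any minimizer of $\sum_i\rho_k(Y_i-a-X_i^Tb)$ over $(a,b)$. The number $m$, the losses and the error distribution do not depend on $n$. We assume the following.

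(C1) The $X_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite, and $p/n\to\kappa\in(0,1)$. The errors are i.i.d., are independent of the covariates, and have a density and a finite variance $\sigma^2$.

(C2) Each $\rho_k$ is convex, and $0=\rho_k(0)<\rho_k(x)\le c(1+x^2)$ for $x\ne0$ and some constant $c$.

(C3) There is a constant $\lambda$ such that $Var\,h(e)\le\lambda Eh'(e)^2$ for all Lipschitz $h$.

Every log-concave density satisfies the Poincaré inequality (C3) with $\lambda=12\sigma^2$ (Bobkov (1999)). For $N(0,\sigma^2)$ errors, we always take $\lambda=\sigma^2$.

### 2.2. Properties

#### 2.2.1. Limiting risk

Let $Z$ be standard normal and independent of $e$, and write $\mathrm{prox}_\rho(x)=\arg\min_u\{\rho(u)+(x-u)^2/2\}$. We call $(\psi,r)$ a *solution for $\rho$* if $r>0$,

$$\psi(x)=x-\alpha-\mathrm{prox}_{\gamma\rho}(x-\alpha)$$

for some $\alpha\in\mathbb R$ and $\gamma>0$, and $G=e+rZ$ satisfies

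$$E\psi(G)=0,\qquad E\psi'(G)=\kappa,\qquad E\psi(G)^2=\kappa r^2. \tag{2.1}$$

Any such $\psi$ is Lipschitz, with $0\le\psi'\le1$. Given solutions $(\psi_k,r_k)$ for the $\rho_k$, define

$$\Phi_{jk}(c)=\kappa^{-1}E\,\psi_j(e+Z_j)\psi_k(e+Z_k'),\qquad |c|\le r_jr_k.$$

Here, $(Z_j,Z_k')$ is centered normal and independent of $e$, with variances $r_j^2,r_k^2$ and covariance $c$.

**Theorem 1.** *Under* (C1) *and* (C2)*, each $\rho_k$ has a solution. For any choice of solutions, $\Phi_{jk}$ has a unique fixed point $C_{jk}$, with $C_{kk}=r_k^2$, and*

$$(\hat\beta_j-\beta)^T\Sigma(\hat\beta_k-\beta)\to C_{jk}\quad\text{in probability.}$$

This theorem is of a known type; compare Koriyama et al. (2024). We include a proof to cover nondifferentiable losses and a fitted intercept. It shows that the limiting risks of $\hat\beta_k$ and $\tilde\beta$ are $R_k=C_{kk}$ and $R(\mathbf w)=\mathbf w^TC\mathbf w$, respectively.

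#### 2.2.2. The limit of risk reduction

Let $I(r)$ be the Fisher information for location of $e+rZ$. Let $r_*$ be the smallest positive root of $r^2I(r)=\kappa$, and put $R_*=r_*^2$. For log-concave errors, this is the optimal risk of Bean et al. (2013). For normal errors, it is the least squares risk $\sigma^2\kappa/(1-\kappa)$. Define the excess risks

$$\Delta_k=\frac{R_k-R_*}{\lambda+R_*},\qquad \Delta(\mathbf w)=\frac{R(\mathbf w)-R_*}{\lambda+R_*}.$$

For normal errors, these are the relative increases in prediction error over least squares. Finally, put

$$a_d(j)=\frac1{(d-1)j+1}\binom{dj}{j},\qquad P_d=\prod_{k=1}^m\frac{\Delta_k}{(1+\Delta_k)^d}.$$

Thus, $a_1(j)=1$, and $a_2(j)$ is the $j$th Catalan number.

**Theorem 2.** *Assume* (C1)–(C3)*, and consider any of the following cases:*

(a) *$d=1$;*

(b) *$d=2$, and the errors are normal;*

(c) *$d=3$, the errors are normal, and every $\rho_k$ is even.*

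*Then $\Delta_k\ge0$ and $(d-1)\Delta_k\le1$ for all $k$. For all real weights with $\sum_kw_k=1$,*

$$\Delta(\mathbf w)\ \ge\ \sum_{j=1}^\infty a_d(mj)P_d^{\,j}\ \ge\ a_d(m)P_d. \tag{2.2}$$

**Remark 1.** (a) *The role of the dimension.* For normal errors, let $\varepsilon_k=R_k/R_*-1$. Then $\Delta_k=\kappa\varepsilon_k$, and

$$\frac{R(\mathbf w)}{R_*}-1\ \ge\ \frac1{m+1}\binom{2m}{m}\kappa^{m-1}\prod_{k=1}^m\frac{\varepsilon_k}{(1+\kappa\varepsilon_k)^2}.$$

The factor $\kappa^{m-1}$ explains why first-order theory for fixed $p$ does not detect the obstruction.

(b) *Estimated weights.* The bound holds up to $o_p(1)$ for data-dependent weights that are $O_p(1)$. Suppose that no two initial estimators are asymptotically equivalent, that is, $C_{jj}+C_{kk}>2C_{jk}$ for $j\ne k$. Then it holds up to $o_p(1)$ for all weights summing to one, even those chosen with knowledge of $\beta$.

(c) *Scope.* The theorem concerns estimators of the form (1.1). It does not cover matrix weights, or additive corrections such as the one in equation (3.2) of Lin et al. (2019). We do not claim that the constant in case (a) is sharp.

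### 2.3. Choice of $m$

Suppose the errors are normal and every $\Delta_k\ge\Delta_0>0$. The function $x/(1+x)^2$ increases on $[0,1]$, and $a_2(m)\ge4^{m-1}m^{-3/2}$. Therefore,

$$\Delta(\mathbf w)\ge\frac1{4m^{3/2}}\left\{\frac{4\Delta_0}{(1+\Delta_0)^2}\right\}^m.$$

The excess risk can thus decrease at most geometrically in $m$, whatever losses are used. For small $\Delta_0$, the ratio is about $4\Delta_0$, and the next theorem shows that this is correct to first order.

## 3. Examples

In this section, the errors are normal. By scaling, we take $\sigma^2=1-\kappa$, so that $R_*=\kappa$.

### 3.1. An AWLS estimator that attains the bound

Fix $d\in\{2,3\}$, put $\kappa_0=\kappa(1-\kappa)$, and prescribe any numbers

$$\kappa_0/100\ge\Delta_1>\Delta_2>\cdots>\Delta_m>0. \tag{3.1}$$

Set $s_k=1+\Delta_k$ and $\omega=(100\Delta_1/\kappa_0)^{1/4}\le1$, and define

$$q(y)=\sum_{i\ge0}\frac{d!\,\omega^{4i}y^{d+2i}}{(d+2i)!},\qquad \tau_k=(-1)^k\sqrt{\Delta_k/q(s_k)}.$$

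We perturb the least squares score by a slow oscillation:

$$\psi_k(x)=\kappa x+\tau_k\frac{\sqrt{d!\,\kappa_0}}{\omega^{d}}\chi_k(x),\qquad
\chi_k(x)=\begin{cases}\exp(\omega^2s_k/2)\cos\omega x-1,&d=2,\\ \exp(\omega^2s_k/2)\sin\omega x-\omega x,&d=3.\end{cases} \tag{3.2}$$

The amplitude $\tau_k$ serves as the model-independent parameter. Regress the initial estimators on $\tau_k,\ldots,\tau_k^{m-1}$ and keep the intercept. This gives (1.1) with the classical Richardson extrapolation weights

$$w_k=\prod_{l\ne k}\frac{\tau_l}{\tau_l-\tau_k}. \tag{3.3}$$

For $m=2$, it is exactly the AWLS estimator with regressor $\tau$.

**Theorem 3.** *Assume* (C1) *with normal errors, and let $d\in\{2,3\}$, $m\ge1$ and* (3.1) *hold. There are smooth, strongly convex losses $\rho_k$ satisfying* (C2)*, and even when $d=3$, for which $(\psi_k,\sqrt{\kappa+\Delta_k})$ are solutions. Their excess risks are exactly $\Delta_1,\ldots,\Delta_m$, and the weights* (3.3) *satisfy*

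$$a_d(m)P_d\ \le\ \Delta(\mathbf w)\ \le\ a_d(m)P_d\exp\left(\frac{46\,m\Delta_1}{\kappa_0}\right).$$

**Remark 2.** Letting $\Delta_1\to0$ shows that $a_2(m)$ and $a_3(m)$ cannot be increased, for any $m$ and $\kappa$. The exponent equals $46m\varepsilon_1/(1-\kappa)$. It remains bounded as $\kappa\to0$ with the $\varepsilon_k$ fixed, so the power $\kappa^{m-1}$ in Remark 1(a) is also sharp.

### 3.2. A numerical comparison for larger excess risks

The bound can be close even when the initial estimators are far from efficient. Take $\kappa=1/2$, $0<\eta<1$ and $s=\{1-\eta(1-2/\pi)\}^{-1}$, and let

$$\psi_\pm(x)=\frac x2\pm\frac{\sqrt\eta}2\left(|x|-\sqrt{2s/\pi}\right).$$

These satisfy (2.1) with $r^2=s-1/2$. By Lemma 1(b) below, they correspond to piecewise quadratic losses with $\Delta_1=\Delta_2=s-1$. Equal weights are optimal and give $\Delta(\mathbf w)=s(1+\varrho)/2-1$, where, by Theorem 1,

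$$\varrho+\frac{2\eta}\pi\left(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho-1\right)=\frac1s.$$

Table 1. Limiting excess risks and the series bound in (2.2), with $d=2$.

| $\eta$ | $\Delta_1=\Delta_2$ | $\Delta(\mathbf w)$ | Lower bound |
|---|---|---|---|
| 0.25 | 0.0999 | 0.0160 | 0.0143 |
| 0.50 | 0.2220 | 0.0565 | 0.0529 |
| 0.75 | 0.3746 | 0.1199 | 0.1148 |

## Appendix: Proofs

For a random variable, $\|\cdot\|$ is the $L^2$ norm. We write $J=\mathbf 1\mathbf 1^T$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The entrywise product is $A\circ B$, and $A^{\circ l}$ is the entrywise power, with $A^{\circ0}=J$. By Schur's theorem, these operations preserve positive semidefiniteness.

### A.1. Proof of Theorem 1

**Lemma 1.** *Assume* (C1).

(a) *Every loss satisfying* (C2) *has a solution. If the loss is even and $e$ is symmetric, $\psi$ can be taken odd.*

(b) *Suppose $(\psi,r)$ satisfies* (2.1)*, and $\psi$ is Lipschitz with $\psi'$ in a compact subinterval of $(0,1)$. Then it is a solution for a strongly convex loss satisfying* (C2)*. The loss is smooth if $\psi$ is smooth, and even if $\psi$ is odd.*

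(c) *The function $\Phi_{jk}(c)-c$ is strictly decreasing and has a zero $C_{jk}\ge0$. The iterates of $\Phi_{jk}$ converge to $C_{jk}$ from every starting point.*

*Proof.* (a) We follow the Hilbert space approach of Bellec and Koriyama (2023). Minimize the continuous convex functional $E\rho(e+sZ-H-a)$ over the closed convex cone

$$s\ge0,\qquad a\in\mathbb R,\qquad H=H(e,Z),\qquad\|H\|\le s\sqrt\kappa.$$

Choose a bounded odd function $\zeta$ of $Z$ with $E\zeta Z>\sqrt\kappa\|\zeta\|$. Then

$$\|\zeta\|_\infty E|e+sZ-H-a|\ge s(E\zeta Z-\sqrt\kappa\|\zeta\|).$$

Since $\rho$ grows at least linearly, sublevel sets are bounded in $s$, and hence in $H$ and $a$. A minimizer $(r,\alpha,H)$ therefore exists.

Put $U=e+rZ-H-\alpha$. By the optimality condition, there is $V\in L^2$, with $V\in\partial\rho(U)$ a.s., such that $(r,\alpha,H)$ minimizes $EV(sZ-H'-a)$ over the points $(s,a,H')$ of the cone. Hence $EV=0$ and $EVZ\ge\sqrt\kappa\|V\|$. Since $\|e+rZ-\alpha\|>r\ge\|H\|$, the variable $U$ is not a.s. zero. By (C2), neither is $V$.

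If $r=0$, then $V=\rho'(e-\alpha)$ a.s., so $EVZ=0$, a contradiction. Thus $r>0$. This forces $EVZ=\sqrt\kappa\|V\|$ and $H=\gamma V$, where $\gamma=r\sqrt\kappa/\|V\|$. Now $U+\gamma V=G-\alpha$ means that $H=\psi(G)$, and Stein's identity gives (2.1).

In the symmetric case, average the minimizer with $(r,-\alpha,-H(-e,-Z))$. This gives a minimizer with $\alpha=0$, and then $\psi$ is odd.

(b) Let $\alpha$ be the zero of $\psi$. The map $u(x)=x-\alpha-\psi(x)$ is increasing and bi-Lipschitz. Define $\rho(0)=0$ and $\rho'(u(x))=\psi(x)$, and take $\gamma=1$.

(c) The function $\Phi_{jk}$ is continuous. It maps $[-r_jr_k,r_jr_k]$ into itself by the Cauchy–Schwarz inequality. In the interior, Gaussian integration by parts gives $\Phi_{jk}'=\kappa^{-1}E\psi_j'\psi_k'\ge0$. Moreover,

$$1-\Phi_{jk}'=\kappa^{-1}E\psi_j'(1-\psi_k')>0,$$

because the two arguments have a positive joint density, while $\{\psi_j'>0\}$ and $\{\psi_k'<1\}$ have positive measure. So $\Phi_{jk}$ has a unique fixed point, to which its iterates converge monotonically. Finally, $\kappa\Phi_{jk}(0)$ is the covariance of two nondecreasing functions of $e$. It is nonnegative, so $C_{jk}\ge0$. $\square$

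By (2.1), $C_{kk}=r_k^2$. To prove the convergence, take $\beta=0$ and $\Sigma=I_p$, by equivariance. Let $\mathbf X$ be the design matrix and $\mathbf e$ the error vector.

For a loss $\rho$, put $L(Y)=\min_aE\rho(Y-a)$. Let $L_n(\mathbf y)$ be the same functional at the empirical law of $\mathbf y\in\mathbb R^n$. By (C2), on $L^2$-bounded sets the minimizing $a$ is bounded and $L$ is Lipschitz. For a solution $(\psi,r)$, put

$$U=G-\alpha-\psi(G),\qquad V=\psi(G)/\gamma\in\partial\rho(U).$$

Since $EV=0$, we have $L(U)=E\rho(U)=:L_0$.

*Step 1: approximate minimizers.* We run the message passing iteration of Donoho and Montanari (2016) for all $k$ together. Start from $b_k^0=r_kp^{-1/2}\mathbf 1$ and $\mathbf G_k^0=\mathbf e-\mathbf Xb_k^0$, and set

$$b_k^{t+1}=b_k^t+p^{-1}\mathbf X^T\psi_k(\mathbf G_k^t),\qquad \mathbf G_k^{t+1}=\mathbf e-\mathbf Xb_k^{t+1}+\psi_k(\mathbf G_k^t).$$

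The nonlinearities are Lipschitz, and (2.1) makes the limiting Onsager coefficients equal to one. We use the state evolution theorem (Berthier, Montanari and Nguyen (2020); for matrix-valued iterates, Javanmard and Montanari (2013) and Gerbelot and Berthier (2023)). Writing $\Phi^{[t]}$ for the $t$-fold iterate, it gives the following limits in probability for each fixed $t$:

- $(b_j^t)^Tb_k^t\to\Phi_{jk}^{[t]}(r_jr_k)$.
- The empirical law of the rows of $(\mathbf G_k^t,\mathbf G_k^{t+1})$ converges in quadratic Wasserstein distance to the law of $(e+Z_k,e+Z_k')$. Here, both normal variables have variance $r_k^2$, and their covariance is $\Phi_{kk}^{[t]}(0)$.

By Lemma 1(c), the last covariance tends to $r_k^2$ as $t\to\infty$. Now drop the index $k$. We have $\|b^t\|\to r$. Since $\mathbf e-\mathbf Xb^{t+1}=\mathbf G^{t+1}-\psi(\mathbf G^t)$, the limit in probability of $L_n(\mathbf e-\mathbf Xb^t)$ tends to $L_0$ as $t\to\infty$.

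*Step 2: other radii.* Fix $s>0$ with $s\ne r$. We show that, for some $\eta>0$,

$$P\Big\{\min_{\|b\|=s}L_n(\mathbf e-\mathbf Xb)<L_0+\eta\Big\}\to0. \tag{A.1}$$

Let $Y_s=e+sZ-(s/r)\psi(G)$. By (2.1) and Stein's identity, $EV(Y_s-a-U)=0$ for all $a$. The subgradient inequality then gives $L(Y_s)\ge L_0$.

Equality would require $V\in\partial\rho(Y_s-a)$ a.s., for some $a$. The difference $Y_s-a-U$ is $(1-s/r)e$ plus a function of $G$. It is a.s. nonzero, because $(e,G)$ has a density. Thus, $V$ would a.s. be the slope of an affine piece of $\rho$, and there are only countably many such slopes. This would imply $\psi'=0$ a.e., contrary to (2.1). Hence $L(Y_s)>L_0$.

Let $\mathbf g\sim N(0,I_n)$ and $\mathbf g'\sim N(0,I_p)$ be independent. Gordon's inequality (Thrampoulidis, Oymak and Hassibi (2015)) states that, for compact index sets and continuous $F$,

$$P\Big\{\min_b\max_u\,[u^T\mathbf Xb+F(b,u)]<c\Big\}\le2P\Big\{\min_b\max_u\,[\|b\|\mathbf g^Tu+\|u\|\mathbf g'^Tb+F(b,u)]\le c\Big\}.$$

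Applied conditionally on $\mathbf e$, it yields

$$P\Big\{\min_{\|b\|=s}L_n(\mathbf e-\mathbf Xb)<c\Big\}\le2P\Big\{\min_{\|\mathbf h\|\le s\|\mathbf g'\|}L_n(\mathbf e+s\mathbf g-\mathbf h)\le c\Big\}. \tag{A.2}$$

Indeed, for a maximum of finitely many affine functions, (A.2) follows from convex conjugacy and the minimax theorem. Such maxima increase locally uniformly to the convex function $L_n$.

Put $\mathbf h_0=(s/r)\psi(\mathbf e+r\mathbf g)$ and $\delta=n^{-1/2}\|\mathbf h-\mathbf h_0\|$. Both $n^{-1/2}\|\mathbf h_0\|$ and $n^{-1/2}s\|\mathbf g'\|$ tend to $s\sqrt\kappa$. Uniformly over the ball in (A.2), the subgradient inequality and the law of large numbers give

$$L_n(\mathbf e+s\mathbf g-\mathbf h)\ge L_0+\frac r{s\gamma n}\mathbf h_0^T(\mathbf h_0-\mathbf h)-o_p(1)\ge L_0+\frac{r\delta^2}{2s\gamma}-o_p(1).$$

The Lipschitz property gives a second lower bound, $L(Y_s)-c_1\delta-o_p(1)$. Since $L(Y_s)>L_0$, the larger of the two bounds is at least $L_0+2\eta-o_p(1)$, for some $\eta>0$ that does not depend on $\delta$. This proves (A.1).

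*Step 3: conclusion.* Apply (A.1) with $s=r\pm\epsilon$, and take $t$ large. With probability tending to one, the convex set $\{b:L_n(\mathbf e-\mathbf Xb)<L_0+\eta\}$ contains $b^t$ and $\hat\beta$, and it misses both spheres. It therefore lies between them. The parallelogram law gives

$$\|\hat\beta-b^t\|^2\le4(r+\epsilon)^2-4(r-\epsilon)^2=16r\epsilon.$$

(See Celentano, Montanari and Wei (2023) for a related stability argument.) This holds for each $k$, and $\Phi_{jk}^{[t]}(r_jr_k)\to C_{jk}$. Letting $t\to\infty$ and then $\epsilon\to0$ completes the proof. $\square$

### A.2. Proof of Theorem 2

The first lemma is a matrix form of a standard property of complete Nevanlinna–Pick kernels; see Agler and McCarthy (2002).

**Lemma 2.** *Let $M\succeq0$ have diagonal entries less than one, and let $K_{jk}=(1-M_{jk})^{-1}$. If $\mathbf 1^T\mathbf w=1$, then*

$$\mathbf w^TK\mathbf w\ge\Big(1-\prod_kM_{kk}\Big)^{-1}.$$

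*Proof.* By continuity, assume that $M$ is positive definite. Then so is $K=\sum_{l\ge0}M^{\circ l}$. Oppenheim's (1930) inequality states that $\det(A\circ B)\ge\det B\prod_kA_{kk}$ for $A,B\succeq0$. Since $K-J=M\circ K$,

$$1-\mathbf 1^TK^{-1}\mathbf 1=\frac{\det(K-J)}{\det K}\ge\prod_kM_{kk}.$$

The Cauchy–Schwarz inequality gives $\mathbf w^TK\mathbf w\ge(\mathbf 1^TK^{-1}\mathbf 1)^{-1}$. $\square$

We next check that $r_*$ exists. The function $r^2I(r)=E\{E(Z\mid e+rZ)^2\}$ is continuous for $r>0$, and it is at least $r^2/(r^2+\sigma^2)$. If $f$ is the error density and $\phi$ is the standard normal density, then

$$E|E(Z\mid e+rZ)|\le\int|z|\phi(z)\,\|f(\cdot-rz)-f\|_{L^1}\,dz\to0\qquad(r\to0).$$

These conditional expectations are bounded in $L^4$, so $r^2I(r)\to0$. Hence the smallest positive root exists.

Rescale the errors and the losses so that $\lambda+R_*=1$. Put

$$D=C-R_*J,\qquad S=J+D.$$

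Then $S_{kk}=1+\Delta_k$ and $\mathbf w^TS\mathbf w=1+\Delta(\mathbf w)$. The main step is the following constraint on $S$.

**Lemma 3.** *In each case of Theorem 2, there is a matrix $N\succeq0$ such that*

$$S=J+N\circ S^{\circ d}. \tag{A.3}$$

*Moreover, $\Delta_k\ge0$ and $(d-1)\Delta_k\le1$.*

*Proof. Case* (a). By (2.1) and the Cramér–Rao inequality, $\kappa^2\le\kappa r_k^2I(r_k)$. Hence $r_k\ge r_*$.

Let $\xi=e+r_*Z$. Consider the nonempty closed set of matrices $C'\succeq R_*J$ with diagonal $(r_k^2)$. For $C'$ in this set, take $W\sim N(0,C'-R_*J)$ independent of $\xi$, and put $g_k(x)=E\psi_k(x+W_k)$. Then $Eg_k(\xi)=0$ and $Eg_k'(\xi)=\kappa$. For any vector $v$, the Jensen and Cramér–Rao inequalities give

$$\frac1\kappa E\Big\{\sum_kv_k\psi_k(\xi+W_k)\Big\}^2\ge\frac1\kappa E\Big\{\sum_kv_kg_k(\xi)\Big\}^2\ge\frac{\kappa(\mathbf 1^Tv)^2}{I(r_*)}=R_*(\mathbf 1^Tv)^2. \tag{A.4}$$

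The set is therefore invariant under $C'\mapsto(\Phi_{jk}(C'_{jk}))$. By Lemma 1(c), it contains $C$, so $D\succeq0$.

If $D_{kk}=0$, then row and column $k$ of $D$ vanish, and we set those of $N$ to zero. We may thus assume that all $D_{kk}>0$.

Take $W\sim N(0,D)$, and let $He_l$ denote the monic Hermite polynomials. Define

$$g_{kl}(x)=D_{kk}^{-l/2}E\{\psi_k(x+W_k)He_l(W_k/\sqrt{D_{kk}})\},\qquad (Q_l)_{jk}=\frac{E\,g_{jl}(\xi)g_{kl}(\xi)}{\kappa\,l!}.$$

Then $Q_l\succeq0$, $g_{k0}=g_k$ and $g_{k1}=g_k'$. Mehler's formula, applied given $\xi$, turns the fixed point equations into the absolutely convergent expansion

$$C=\sum_{l\ge0}Q_l\circ D^{\circ l}.$$

By (A.4), $M:=Q_0-R_*J\succeq0$. Poincaré constants are subadditive under convolution, so $\xi$ satisfies (C3) with constant $\lambda+R_*=1$. Applying this to $\sum_kv_kg_k$ gives $Q_1\succeq Q_0\succeq M$. Consequently,

$$B:=Q_1-M+\sum_{l\ge2}Q_l\circ D^{\circ(l-1)}\succeq0,\qquad D=M\circ S+B\circ D.$$

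Since $R_*<C_{kk}$, Lemma 1(c) gives $M_{kk}=\Phi_{kk}(R_*)-R_*>0$. The last display then shows that $B_{kk}<1$, so all $|B_{jk}|<1$. The matrix $N=M\circ\sum_{l\ge0}B^{\circ l}$ is positive semidefinite and satisfies $D=N\circ S$, which is (A.3).

*Cases* (b) *and* (c). Now $\sigma^2=1-\kappa$ and $R_*=\kappa$. The matrix $S=\sigma^2J+C$ is positive semidefinite by Theorem 1. Let $(G_1,\ldots,G_m)\sim N(0,S)$, and define vectors $\mu_l$ by

$$(\mu_l)_k=S_{kk}^{-l/2}E\{\psi_k(G_k)He_l(G_k/\sqrt{S_{kk}})\}.$$

By (2.1), $\mu_0=0$ and $\mu_1=\kappa\mathbf 1$. In case (c), we take the $\psi_k$ odd, so that $\mu_2=0$. Mehler's formula gives

$$\kappa C=\kappa^2S+\sum_{l\ge d}\frac1{l!}\,\mu_l\mu_l^T\circ S^{\circ l}.$$

Since $\kappa C-\kappa^2S=\kappa(1-\kappa)(S-J)$, equation (A.3) holds with

$$N=\frac1{\kappa(1-\kappa)}\sum_{l\ge d}\frac1{l!}\,\mu_l\mu_l^T\circ S^{\circ(l-d)}\succeq0.$$

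In particular, $\Delta_k\ge0$. Finally, $0\le\psi_k'\le1$ implies

$$\kappa\ge E\psi_k'(G_k)^2=\kappa^2+\sum_{l\ge d}\frac{l\,(\mu_l)_k^2S_{kk}^{l-1}}{l!}\ge\kappa^2+d\,\kappa(1-\kappa)\frac{\Delta_k}{1+\Delta_k}.$$

Hence $(d-1)\Delta_k\le1$. $\square$

To finish the proof of Theorem 2, we use two known facts for $d\in\{2,3\}$. Put $\theta_d=d^d/(d-1)^{d-1}$.

- The series $\mathcal B_d(x)=\sum_{j\ge0}a_d(j)x^j$ converges for $|x|\le1/\theta_d$. It satisfies $\mathcal B_d=1+x\mathcal B_d^d$ and $\mathcal B_d(1/\theta_d)=d/(d-1)$.
- The $a_d(j)$ are the moments of an absolutely continuous probability measure $\nu_d$ on $[0,\theta_d]$ (Penson and Życzkowski (2011)). For $d=2$, this is the Marchenko–Pastur law.

Thus $\mathcal B_d(x)=\int(1-tx)^{-1}\nu_d(dt)$, and its values lie in $(0,d/(d-1)]$.

The function $(y-1)/y^d$ is strictly increasing on $(0,d/(d-1)]$, with maximum $1/\theta_d$. Every $S_{jk}$ lies in this interval, because $C_{jk}\ge0$ and $S_{jk}^2\le S_{jj}S_{kk}$. Also, $|N_{jk}|\le\max_kN_{kk}\le1/\theta_d$. Hence (A.3) implies

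$$S_{jk}=\mathcal B_d(N_{jk})=\int\frac{\nu_d(dt)}{1-tN_{jk}}. \tag{A.5}$$

For $d=1$, (A.3) gives the same integral formula, with $\nu_1$ the point mass at one.

In all cases, $N_{kk}=\Delta_k/(1+\Delta_k)^d$, and $tN_{kk}<1$ for $\nu_d$-almost every $t$. Apply Lemma 2 to $tN$ and integrate:

$$1+\Delta(\mathbf w)=\mathbf w^TS\mathbf w\ge\int\frac{\nu_d(dt)}{1-t^mP_d}=\sum_{j\ge0}a_d(mj)P_d^{\,j}.\qquad\square$$

*Proof of Remark* 1(b). The claim for $O_p(1)$ weights follows from Theorem 1. For the other claim, write $N_{jk}=z_j^Tz_k$. By (A.5) and the assumption, the vectors $z_k$ are distinct.

Suppose $v^TSv=0$. Expanding (A.5) gives $\sum_kv_kz_k^{\otimes l}=0$ for all $l\ge0$. Then $\sum_kv_kh(z_k)=0$ for every polynomial $h$, so $v=0$. Thus $S$ is nonsingular.

Let $\hat S$ be $S$ with $C$ replaced by the matrix of inner products in Theorem 1. The minimum of $\mathbf w^T\hat S\mathbf w$ subject to $\mathbf 1^T\mathbf w=1$ is $(\mathbf 1^T\hat S^{-1}\mathbf 1)^{-1}$. It converges in probability to the corresponding minimum for $S$. $\square$

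### A.3. Proof of Theorem 3

*Step 1: the losses.* We have $\omega\le1$, $s_k\le2$ and $\tau_k^2\le\Delta_1\le1/400$. Therefore,

$$|\psi_k'-\kappa|\le\sqrt{6\kappa_0\Delta_1}\,\omega^{-2}\{\exp(1)+1\}\le0.92\,\kappa_0.$$

Since $\kappa_0<\min(\kappa,1-\kappa)$, the derivative $\psi_k'$ stays in a compact subinterval of $(0,1)$.

Let $(G_j,G_k)$ be centered normal, with variances $s_j,s_k$ and covariance $y$. The normal characteristic function gives $E\chi_k(G_k)=E\chi_k'(G_k)=0$. It also shows that $E\chi_j(G_j)\chi_k(G_k)$ equals $\cosh(\omega^2y)-1$ for $d=2$, and $\sinh(\omega^2y)-\omega^2y$ for $d=3$. In both cases, this is $\omega^{2d}q(y)/d!$. Hence

$$E\psi_j(G_j)\psi_k(G_k)=\kappa^2y+\kappa_0\tau_j\tau_kq(y).$$

Taking $j=k$ and $y=s_k$ verifies (2.1) with $r_k^2=\kappa+\Delta_k$. Lemma 1(b) supplies the losses, and Theorem 1 shows that their excess risks are the $\Delta_k$. The fixed point equations become

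$$S_{jk}=1+\tau_j\tau_k\,q(S_{jk}). \tag{A.6}$$

*Step 2: solving* (A.6). By Lagrange inversion, the equation $y=1+xq(y)$ has the power series solution

$$y(x)=1+\sum_{j\ge1}c_jx^j,\qquad c_j=\frac1j[u^{j-1}]\,q(1+u)^j\ge0,$$

where $[u^{j-1}]$ extracts a coefficient. Since $d!/(d+2i)!\le1/(12^ii!)$, the coefficients of $q(y)$ are at most those of $y^d\exp(\omega^4y^2/12)$. Also, $\binom{l+1}{j-1}\le2\binom l{j-1}$ for $l\ge2j$. It follows that

$$c_j\le\frac1j\sum_{i\ge0}\frac{(j\omega^4/12)^i}{i!}\binom{dj+2i}{j-1}\le\frac1j\binom{dj}{j-1}\exp(j\omega^4/3)=a_d(j)\exp(j\omega^4/3). \tag{A.7}$$

Because $\theta_d\exp(1/3)<10$, we have $c_j\le10^j$. For $|x|\le1/400$, the series therefore converges to a root in $[0,2]$. There is only one root in that interval, because $q'(2)<17$. Since $S_{jk}\in[0,2]$, we conclude that $S_{jk}=y(\tau_j\tau_k)$.

In particular, $s_k=y(\tau_k^2)$, so $|\tau_1|>\cdots>|\tau_m|$. The weights (3.3) are thus well defined. Because the signs alternate, $|\sum_k\tau_k|\le|\tau_1|$.

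*Step 3: extrapolation.* Interpolate $\tau\mapsto(1-\tau z)^{-1}$ at $\tau_1,\ldots,\tau_m$, and evaluate at $\tau=0$. The remainder formula gives

$$\sum_k\frac{w_k}{1-\tau_kz}=1-\prod_k\frac{-\tau_kz}{1-\tau_kz}.$$

Write $\prod_k(1-\tau_kz)^{-1}=\sum_{i\ge0}h_iz^i$. Comparing coefficients shows that $\sum_kw_k=1$, that $\sum_kw_k\tau_k^j=0$ for $0<j<m$, and that $\sum_kw_k\tau_k^{m+i}=(-1)^{m-1}h_i\prod_k\tau_k$.

We have $\prod_k\tau_k^2\le P_d$, because $q(s_k)\ge s_k^d$. The moment representation gives $a_d(m+i)\le\theta_d^ia_d(m)$. With (A.7), these yield

$$\Delta(\mathbf w)=\sum_{j\ge1}c_j\Big(\sum_kw_k\tau_k^j\Big)^2\le a_d(m)P_d\exp(m\omega^4/3)\sum_{i\ge0}16^ih_i^2.$$

By Parseval's identity, the last sum is the average of $\prod_k|1-\tau_kz|^{-2}$ over $|z|=4$. On this circle, $|\tau_kz|\le1/5$. Since $-\log|1-u|\le\mathrm{Re}\,u+|u|^2$ for $|u|\le1/2$,

$$\sum_{i\ge0}16^ih_i^2\le\exp(32m\Delta_1)\,\frac1{2\pi}\int_0^{2\pi}\exp\Big(8\cos t\sum_k\tau_k\Big)dt\le\exp(32m\Delta_1+16\Delta_1).$$

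Here we used that the average of $\exp(x\cos t)$ is at most $\exp(x^2/4)$. Finally, $\omega^4=100\Delta_1/\kappa_0$ and $48\le12/\kappa_0$, so the total exponent is at most $46m\Delta_1/\kappa_0$. This proves the upper bound. The lower bound is Theorem 2. $\square$

## References

Agler, J. and McCarthy, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society.

Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA* **110**, 14563–14568.

Bellec, P. C. and Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* **9**, 33–79.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27**, 1903–1921.

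Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* **51**, 2194–2220.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* **166**, 935–969.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110**, 14557–14562.

Gerbelot, C. and Berthier, R. (2023). Graph-based approximate message passing iterations. *Inf. Inference* **12**, 2562–2628.

Javanmard, A. and Montanari, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Inf. Inference* **2**, 115–144.

Koenker, R. (1984). A note on L-estimates for linear models. *Statist. Probab. Lett.* **2**, 323–325.

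Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

Lin, L., Li, F., Wang, K. and Zhu, L. (2019). Composite estimation: an asymptotically weighted least squares approach. *Statist. Sinica* **29**, 1367–1393.

Oppenheim, A. (1930). Inequalities connected with definite Hermitian forms. *J. London Math. Soc.* **5**, 114–119.

Penson, K. A. and Życzkowski, K. (2011). Product of Ginibre matrices: Fuss–Catalan and Raney distributions. *Phys. Rev. E* **83**, 061118.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Proc. Mach. Learn. Res.* **40**, 1683–1709.

Zhou, J., Claeskens, G. and Bradic, J. (2020). Detangling robustness in high dimensions: composite versus model-averaged estimation. *Electron. J. Stat.* **14**, 2551–2599.

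Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108–1126.
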